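# Generic failure of P²GD under moderate rank overestimation in positive-semidefinite optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected projected-gradient descent method (P²GD) can converge to a nonstationary point through an *apocalypse*, along which its stationarity measure tends to zero. Since apocalypses require a degenerate objective, one may hope that P²GD is reliable on generic problems. This paper shows that it is not. On any closed semialgebraic set, for a given initial point and almost every $C^2$ objective in the sense of prevalence, P²GD can accumulate at a stationary point of a positive-dimensional stratum only by visiting that stratum infinitely often. We apply this to the order-$n$ positive-semidefinite matrices of rank at most $r$. If $1\le p<r<n-p$ and the initial rank exceeds $p$, then, for almost every $C^2$ objective, P²GD accumulates at no stationary point of rank $p$. The failure also affects the projection onto the positive-semidefinite cone of an invertible symmetric matrix with simple eigenvalues, $p$ of them positive. If $1\le p<r\le n/2$ and the initial step size is a constant in $(0,1)$, P²GD converges to a nonstationary point from almost every initial point of rank $r$.

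**Keywords:** low-rank optimization, positive-semidefinite matrices, projected projected-gradient descent, apocalypse, jamming, prevalence.

# Chapter 1. Introduction

Positive-semidefinite matrices are the unknowns of covariance estimation, kernel learning, phase retrieval, and many convex relaxations. The solution often has low rank, and large instances are handled by restricting the search to

$$S^+_{\le r}(n):=\{X\in\mathbb R^{n\times n}\mid X^\top=X,\ X\succeq0,\ \operatorname{rank}X\le r\}.$$

The rank $p$ of the solution is seldom known. Even when it is, choosing $r>p$ has been observed to enlarge the basin of attraction [8]. Overestimating the rank is therefore common.

These problems are instances of

$$\min_{x\in C}f(x),\tag{1.1}$$

where $C$ is a closed semialgebraic subset of a Euclidean space and $f$ is smooth. An algorithm for (1.1) is expected at least to accumulate at stationary points.

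## 1.1 Algorithmic landscape and research question

### 1.1.1 P²GD and its corrections

P²GD, due to Schneider and Uschmajew [2], projects the negative gradient onto the tangent cone and performs a projected Armijo line search in that direction. At matrices of rank $r$, it is Riemannian gradient descent with the projection as retraction. Olikier, Gallivan, and Absil [3] formulate it on stratified sets, including $S^+_{\le r}(n)$.

Levin, Kileel, and Boumal [4] showed that P²GD can follow an apocalypse. The methods P²GDR [3], [5] and P²GD–PGD [5] accumulate only at stationary points, as does projected gradient descent [6], at a higher worst-case cost per iteration.

### 1.1.2 What is known about typical behavior

Tavier [1] studies least-squares problems with a low-rank target on symmetric matrices of bounded rank. He finds large apocalyptic basins numerically and proves that the gradient flow is trapped in an instance of order two. In the opposite direction, Hou, Li, and Zhang [7] consider a positive-semidefinite target of rank exactly $r$. They prove that the flow and a variable-step discretization almost surely avoid spurious limits of rank $r-1$.

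Both works concern special objectives. For generic semialgebraic problems, Pauwels [9] shows that Mordukhovich stationary points are stationary, which excludes apocalypses; see also [10].

A different failure, called jamming, goes back to Wolfe [11]: the steps become too short while the stationarity measure stays large. Asl and Overton [12] establish it for the gradient method with an Armijo–Wolfe search on $a|x_1|+x_2+\dots+x_n$, provided that $a$ is large relative to a threshold set by the Armijo parameter. For P²GD on the determinantal variety, [5, Table 1.1] lists as open whether the stationarity measure always tends to zero along convergent subsequences.

### 1.1.3 Research question

Tavier [1, Sec. 1.1.4] asks whether the apocalypse is marginal or structural, in order to decide whether the corrections to P²GD are needed. We address the underlying question: does P²GD find a stationary point of a generic problem? On $S^+_{\le r}(n)$ with $2\le r\le n-2$, the answer is negative, and the cause is jamming.

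## 1.2 Contributions

"Almost every objective" refers to prevalence in $C^2$ (Section 2.5). Unless stated otherwise, the Armijo and backtracking parameters are arbitrary.

- **A generic obstruction on every closed semialgebraic set.** Fix an initial point. For almost every objective, if P²GD accumulates at a point of a positive-dimensional stratum that it visits only finitely often, then it jams there. The limit is not even critical on its stratum (Theorem 3.4).

- **Generic failure when the rank is overestimated.** Let $1\le p<r<n-p$ and fix an initial point in $S^+_{\le r}(n)$. For almost every objective, once an iterate has rank above $p$, P²GD cannot accumulate at a stationary point of rank $p$ (Theorem 4.3). If the initial rank exceeds $p$, it jams for almost every objective in a nonempty open set (Corollary 4.5). The bound $r<n-p$ is sharp for Armijo parameters below $1/2$ (Proposition 4.6).

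- **Almost-sure failure on an explicit problem.** Let $f(X)=\frac12\|X-A\|^2$, where $A$ is invertible with simple eigenvalues, $p$ of them positive, and $1\le p<r\le n/2$. With any constant initial step size in $(0,1)$, P²GD jams from almost every initial point of rank $r$ (Theorem 5.3). Near the solution, this remains true when the rank constraint is removed and the problem is convex (Corollary 5.4).

Several tools are borrowed. The dimension count in Proposition 3.1 is that of [9], [10]. Summability of Armijo steps is the mechanism of [12]. The Verdier condition is used in [13], [14] to control the motion of iterates along a stratum. The main new step is to show that a run with summable steps almost surely misses the stationary points of the stratum it approaches, without any description of its dynamics.

We do not decide whether jamming occurs for a non-negligible set of objectives on the full determinantal variety or on the symmetric variety of [1].

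## 1.3 Structure

Chapter 2 collects the background. Chapter 3 treats general semialgebraic sets, and Chapter 4 specializes to $S^+_{\le r}(n)$. Chapter 5 fixes the objective and randomizes the initial point.

# Chapter 2. Preliminaries

This chapter defines the algorithm and the notion of genericity, and records the one geometric inequality on which the analysis rests.

## 2.1 Notations

Throughout, $E$ is a Euclidean space of dimension $D$, the set $C\subseteq E$ is nonempty, closed, and semialgebraic, and $f\in C^2(E)$. The open ball is $\mathbb B(x,\rho)$, and $P_S$ is the metric projection onto $S$.

The space $S(n)$ of symmetric matrices carries the Frobenius norm. We write $S^+(n)$ for the positive-semidefinite cone, $S^+_q(n)$ for its matrices of rank $q$, and $X^\dagger$ for the pseudoinverse.

## 2.2 Cones, stationarity, and the apocalypse

We denote by $T_C(x)$ the tangent cone and by $\hat N_C(x)$ its polar. The limiting normal cone $N_C$ is the map whose graph is the closure of the graph of $\hat N_C$ [16, Ch. 6].

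The *stationarity measure* $s(x;f,C)$ is the common norm of the elements $g$ of $P_{T_C(x)}(-\nabla f(x))$. Since $T_C(x)$ is a closed cone,

$$\langle-\nabla f(x),g\rangle=\|g\|^2,\qquad s(x;f,C)\ge\langle-\nabla f(x),t\rangle\quad\text{for every unit }t\in T_C(x).\tag{2.1}$$

The point $x$ is *stationary* if $s(x;f,C)=0$, that is, if $-\nabla f(x)\in\hat N_C(x)$. The function $f$ *admits an apocalypse* if some sequence in $C$, along which $s(\cdot;f,C)$ tends to zero, converges to a nonstationary point [4, Def. 2.7].

## 2.3 Stratifications

For a submanifold $M$, the tangent and normal spaces are $T_M(x)$ and $N_M(x)$, and $\operatorname{grad}_Mf(x):=P_{T_M(x)}\nabla f(x)$.

**Definition 2.1 (Stratification).** A *stratification* of $C$ is a finite partition into semialgebraic embedded $C^3$ submanifolds, called strata, with the following property. For each stratum $M$ and each $\bar x\in M$, there are $K_0,\delta>0$ such that

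$$\|P_{T_M(\bar x)}v\|\le K_0\|x-\bar x\|\,\|v\|\tag{2.2}$$

for every stratum $M'$, every $x\in M'\cap\mathbb B(\bar x,\delta)$, and every $v\in N_{M'}(x)$.

Every semialgebraic set has a Verdier stratification [18], and such a stratification satisfies (2.2).

If $x\in M'$, then $\hat N_C(x)\subseteq N_{M'}(x)$. By passing to limits, (2.2) therefore holds for all $x\in C\cap\mathbb B(\bar x,\delta)$ and $v\in N_C(x)$. Taking $x=\bar x$ gives

$$N_C(\bar x)\subseteq N_M(\bar x).\tag{2.3}$$

In particular, a stationary point $\bar x\in M$ satisfies $\operatorname{grad}_Mf(\bar x)=0$.

## 2.4 The P²GD algorithm

Fix $0<\underline\alpha\le\bar\alpha<\infty$ and $\beta,c\in(0,1)$.

**Algorithm 1 (P²GD).** Given $x_0\in C$, repeat for $k=0,1,\dots$

1. Choose $g_k\in P_{T_C(x_k)}(-\nabla f(x_k))$ and an initial step size $\tau_k\in[\underline\alpha,\bar\alpha]$. Set $s_k:=\|g_k\|$.
2. For $\alpha=\tau_k,\tau_k\beta,\tau_k\beta^2,\dots$, choose a trial point $y\in P_C(x_k+\alpha g_k)$, until $f(y)\le f(x_k)-c\alpha s_k^2$.
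3. Set $\alpha_k:=\alpha$ and $x_{k+1}:=y$.

The line search terminates. Indeed, $\operatorname{dist}(x_k+\alpha g_k,C)/\alpha$ is semialgebraic in $\alpha$ and has lower limit zero as $\alpha\to0$, so it tends to zero. Hence $f(y)=f(x_k)-\alpha s_k^2+o(\alpha)$. If $s_k=0$, the sequence is constant from $x_k$ on. We call $(x_k)$ a *run*.

The choices are made by a fixed *selection rule*. At iteration $k$, they are Borel functions of the previous step sizes and of $(x_i,f(x_i),\nabla f(x_i),\nabla^2f(x_i))_{i\le k}$. This covers constant, safeguarded Barzilai–Borwein, and safeguarded Cauchy initial step sizes.

**Lemma 2.2 (One step).** *Every iteration can be written*

$$x_{k+1}-x_k=-\alpha_k\nabla f(x_k)-\alpha_kv_k-e_k,\tag{2.4}$$

*where $v_k:=-\nabla f(x_k)-g_k\in N_C(x_k)$ and $e_k\in N_C(x_{k+1})$. Moreover,*

$$\|v_k\|\le\|\nabla f(x_k)\|,\qquad\|e_k\|\le\alpha_ks_k\le\alpha_k\|\nabla f(x_k)\|.$$

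*If $s_k\ge\mu>0$, then*

$$\alpha_k\le\frac{f(x_k)-f(x_{k+1})}{c\mu^2},\qquad\|x_{k+1}-x_k\|\le\frac{2\,(f(x_k)-f(x_{k+1}))}{c\mu}.\tag{2.5}$$

*Proof.* Set $e_k:=x_k+\alpha_kg_k-x_{k+1}$. The residual of a projection is a normal vector [16, Ex. 6.16]. Thus $e_k\in N_C(x_{k+1})$, and $v_k$ is normal to $T_C(x_k)$ at $g_k$. Every normal to $T_C(x_k)$ belongs to $N_C(x_k)$ [16, Prop. 6.27(a)].

By (2.1), $\|v_k\|^2+s_k^2=\|\nabla f(x_k)\|^2$. Since $x_k\in C$, we have $\|e_k\|\le\alpha_ks_k$, and so $\|x_{k+1}-x_k\|\le2\alpha_ks_k$. The Armijo condition then gives (2.5). $\square$

**Definition 2.3 (Jamming).** A run *jams at* $\bar x$ if $x_k\to\bar x$, the point $\bar x$ is not stationary, $\inf_ks_k>0$, and $\sum_k\alpha_k<\infty$.

## 2.5 Almost every objective

We give $C^2(E)$ the topology of locally uniform convergence of the derivatives of order at most two.

**Definition 2.4 (Prevalence, [15]).** A Borel set $\mathcal N\subseteq C^2(E)$ is *shy* if there is a random function $h$ with compactly supported law such that $\Pr(f_0+h\in\mathcal N)=0$ for every $f_0\in C^2(E)$. A property holds for *almost every* $f$ if it holds outside a shy set.

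In finite dimension, the analogous definition gives the Lebesgue-null sets. Shy sets have empty interior and are stable under countable unions [15].

A single random function serves throughout. Identify $E$ with $\mathbb R^D$ and, for $j\ge1$, set

$$\rho_j:=2^{-j},\qquad\Lambda_j:=(\rho_j/\sqrt D)\,\mathbb Z^D.$$

Every point of $E$ is within $\rho_j/2$ of $\Lambda_j$. Let $\chi$ be smooth, equal to $1$ on $\mathbb B(0,1)$, and compactly supported in $\mathbb B(0,2)$. Define

$$h(x):=\langle a,x\rangle+\sum_{j\ge1}\sum_{z\in\Lambda_j}\rho_j^{3/2}\,\langle w_{j,z},x-z\rangle\,\chi\Big(\frac{x-z}{\rho_j}\Big),\tag{2.6}$$

where $a$ and the $w_{j,z}$ are independent and uniform in the closed unit ball of $E$.

Within a level $j$, the supports have bounded overlap, so the derivatives of order $i\le2$ of that level are $O(\rho_j^{5/2-i})$. Hence the series converges uniformly with two derivatives, and $\nabla h$ and $\nabla^2h$ have deterministic bounds. The map from the coefficients to $h$ is continuous on a compact product of balls, so the law of $h$ has compact support.

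# Chapter 3. Generic behavior on a semialgebraic set

Fix a stratification of $C$, a selection rule, and $x_0\in C$. We first show that the stationarity measure generically stays large near a stratum, as long as the iterates are off it. This forces any run that reaches a critical point from outside the stratum to approach it very precisely. We then show that this precision has probability zero.

## 3.1 No apocalypse, and a gap in the stationarity measure

**Proposition 3.1.** *Let $f_0\in C^2(E)$. For Lebesgue-almost every $a\in E$, the function $f=f_0+\langle a,\cdot\rangle$ has the following properties.*

*(a) It admits no apocalypse.*

*(b) For every stratum $M$ and every $\bar x\in M$, there are $\mu,\delta>0$ such that*

$$s(x;f,C)\ge\mu\quad\text{for all }x\in(C\setminus M)\cap\mathbb B(\bar x,\delta).\tag{3.1}$$

*Both properties also hold for almost every $f\in C^2(E)$.*

*Proof.* The normal bundle $NM:=\{(x,v)\mid x\in M,\ v\in N_M(x)\}$ of each stratum is semialgebraic of dimension $D$. The graph $G$ of $\hat N_C$ is semialgebraic and contained in the union of these bundles. A nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$ [17, Prop. 2.8.13]. Therefore

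$$\Gamma:=(\overline G\setminus G)\cup\bigcup_M(\overline{NM}\setminus NM)$$

has dimension less than $D$.

Call $f$ *degenerate* if $(x,-\nabla f(x))\in\Gamma$ for some $x$. The vectors $a$ that make $f_0+\langle a,\cdot\rangle$ degenerate form the image of $\Gamma$ under the locally Lipschitz map $(x,v)\mapsto-\nabla f_0(x)-v$. This image is null. Since $\Gamma$ is a countable union of compact sets, the degenerate functions form a countable union of closed sets. Conditioning on the $w_{j,z}$ in (2.6) shows that this union is shy.

Let $f$ be nondegenerate, and consider any sequence $y_k\to\bar x$ in $C$ with $s(y_k;f,C)\to0$. As in Lemma 2.2, there are $v_k\in N_C(y_k)$ with $v_k\to-\nabla f(\bar x)$. The pair $(\bar x,-\nabla f(\bar x))$ lies in $\overline G$ and not in $\Gamma$, so it lies in $G$. This proves (a).

If (b) fails, such a sequence can be chosen in a single stratum $M'\ne M$. By (2.3), $(y_k,v_k)\in NM'$. The limit belongs to $\overline{NM'}\setminus NM'\subseteq\Gamma$, a contradiction. $\square$

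At a stationary point on the boundary of another stratum, (3.1) is what [4, Def. 2.8] calls a *serendipity*. The next section shows that it is harmful to P²GD.

## 3.2 Approaching a stratum from outside

**Lemma 3.2.** *Let $\bar x\in M$ satisfy (3.1). There are $\delta_0,K>0$ with the following property. Suppose that a run, or a tail of a run, starts in $\mathbb B(\bar x,\delta_0)$, has no iterate in $M$, and accumulates at $\bar x$. Then $x_k\to\bar x$, $s_k\ge\mu$ for all $k$, and $\sum_k\alpha_k<\infty$. If moreover $\operatorname{grad}_Mf(\bar x)=0$, then*

$$\|P_{T_M(\bar x)}(x_k-\bar x)\|\le K\|x_k-\bar x\|^2\quad\text{for all }k.\tag{3.2}$$

*Proof.* Shrink $\delta$ so that (2.2) also holds on $\mathbb B(\bar x,\delta)$, and let $L$ bound $\|\nabla f\|$ and $\|\nabla^2f\|$ there. Set

$$d_k:=\|x_k-\bar x\|,\qquad K_1:=1+\frac{2L}{c\mu},\qquad\delta_0:=\frac{\delta}{K_1}.$$

The values $f(x_k)$ decrease to $f(\bar x)$, and $f(x_k)-f(\bar x)\le Ld_k$ whenever $d_k<\delta$.

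As long as the iterates stay in $\mathbb B(\bar x,\delta)$, the estimates (2.5) apply and telescope. By induction, $d_k\le K_1d_0<\delta$ for all $k$. The run thus has finite length and converges to $\bar x$. Telescoping from index $k$ gives

$$\sup_{i\ge k}d_i\le K_1d_k,\qquad\sum_{i\ge k}\alpha_i\le\frac{Ld_k}{c\mu^2}.$$

Let $P:=P_{T_M(\bar x)}$ and assume $P\nabla f(\bar x)=0$. Then $\|P\nabla f(x_i)\|\le Ld_i$. Apply $P$ to (2.4), and use (2.2) for $v_i$ and $e_i$. For $i\ge k$, this gives

$$\|P(x_{i+1}-x_i)\|\le\alpha_iL\,(d_i+K_0d_i+K_0d_{i+1})\le L(1+2K_0)K_1\,d_k\,\alpha_i.$$

Summing over $i\ge k$ yields (3.2). $\square$

## 3.3 The required precision has probability zero

By (3.2), an iterate at distance $\rho$ from a critical point already locates it to accuracy $\rho^2$. However, a term of (2.6) supported closer to that point changes the gradient by $\rho^{3/2}$, and this term has not yet influenced the iterates. The following proof makes this conflict precise.

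**Proposition 3.3.** *Let $M$ be a stratum of dimension $m\ge1$. Let $\mathcal N_M$ be the set of $f\in C^2(E)$ whose run converges to a point $\bar x\in M$ such that $\operatorname{grad}_Mf(\bar x)=0$, $x_k\ne\bar x$ for all $k$, and (3.2) holds for some $K$. Then $\mathcal N_M$ is shy.*

*Proof.* Each $x_k$ is a Borel function of $f$, so $\mathcal N_M$ is Borel. Fix $f_0\in C^2(E)$ and set $f:=f_0+h$. Since $M$ is a countable union of compact sets, it suffices to fix a compact $M_0\subseteq M$ and prove that the event "$f\in\mathcal N_M$ and $\bar x\in M_0$" has probability zero.

The nearest-point map $\pi$ onto $M$ is of class $C^2$ on an open neighborhood $\Omega$ of $M$, with $\mathrm D\pi(x)=P_{T_M(x)}$ for $x\in M$ [19, Lemma 4]. We consider only indices $j$ so large that the $10\rho_j$-neighborhood of $M_0$ lies in a fixed compact subset of $\Omega$. On that subset, $x\mapsto\mathrm D\pi(x)\nabla f(x)$ extends $\operatorname{grad}_Mf$, and its derivative has a deterministic bound.

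Write $\rho:=\rho_j$ and

$$Z_j:=\{z\in\Lambda_j\mid\operatorname{dist}(z,M_0)\le\rho/2\}.$$

The set $M_0$ is covered by finitely many Lipschitz images of an $m$-dimensional cube, so $\#Z_j=O(\rho^{-m})$.

For $z\in Z_j$, let $\mathcal A_{j,z}$ be the event that the run enters $\mathbb B(z,9\rho)$ and that its first iterate $u$ in this ball satisfies

$$u\notin\mathbb B(z,2\rho),\qquad\pi(u)\in\mathbb B(z,\rho),\qquad\|\operatorname{grad}_Mf(\pi(u))\|\le\rho^{7/4}.\tag{3.3}$$

*Step (I): if $f\in\mathcal N_M$ and $\bar x\in M_0$, these events occur for infinitely many $j$.* The distances $d_k:=\|x_k-\bar x\|$ are positive and tend to zero. Hence infinitely many $k$ satisfy $d_k<d_i$ for all $i<k$. For such a large $k$, choose $j$ with $4\rho\le d_k<8\rho$, and $z\in\Lambda_j$ with $\|z-\bar x\|\le\rho/2$. Then $z\in Z_j$ and $x_k\in\mathbb B(z,9\rho)$.

The first iterate in this ball is $u=x_i$ for some $i\le k$, so $4\rho\le d_i<10\rho$. This gives the first condition of (3.3). By Taylor's formula and (3.2),

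$$\pi(u)-\bar x=P_{T_M(\bar x)}(u-\bar x)+O(\rho^2)=O(\rho^2).$$

As $\operatorname{grad}_Mf(\bar x)=0$, it follows that $\operatorname{grad}_Mf(\pi(u))=O(\rho^2)$. The constants here depend on $f$ but not on $k$. The other two conditions of (3.3) thus hold once $k$ is large.

*Step (II): the point $u$ does not depend on $w_{j,z}$.* Fix all coefficients except $w:=w_{j,z}$, and write $f_w$ for the objective. The functions $f_w$ coincide, with their derivatives, outside $\mathbb B(z,2\rho)$. Let $W$ be the set of $w$ for which $\mathcal A_{j,z}$ occurs, and take $w,w'\in W$.

Suppose that the two runs have the same history up to $x_k$ and have not entered $\mathbb B(z,9\rho)$. At iteration $k$, they then have the same list of trial points and the same Armijo thresholds. Consider the first trial point accepted by at least one of the runs. It either lies outside $\mathbb B(z,9\rho)$ or is the first iterate of that run in this ball. In both cases it lies outside $\mathbb B(z,2\rho)$, by (3.3). The two objectives agree there, so both runs accept it. By induction, $u$ is the same for all $w\in W$.

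*Step (III): probability of one event.* The projection of the uniform law on the unit ball onto an $m$-dimensional subspace has a density bounded in terms of $D$ only.

Suppose $W\ne\emptyset$ and set $\hat u:=\pi(u)\in\mathbb B(z,\rho)$. For every $w$,

$$\operatorname{grad}_Mf_w(\hat u)=b+\rho^{3/2}P_{T_M(\hat u)}w,\tag{3.4}$$

where $b$ does not depend on $w$. By (3.3), $P_{T_M(\hat u)}W$ lies in a ball of radius $\rho^{1/4}$. Hence $W$ has probability $O(\rho^{m/4})$.

Fix a deterministic $\hat z\in M_0$ within $\rho/2$ of $z$. If $W\ne\emptyset$, then (3.3) and (3.4) give $\|\operatorname{grad}_Mf_w(\hat u)\|\le3\rho$ for *every* $w$ in the unit ball. The event

$$\mathcal B_{j,z}:=\{\|\operatorname{grad}_Mf(\hat z)\|\le K_2\rho\}$$

then occurs for every $w$, with a deterministic constant $K_2$. Integrating over the other coefficients yields

$$\Pr(\mathcal A_{j,z})\le O(\rho^{m/4})\Pr(\mathcal B_{j,z}).$$

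Given all coefficients except $a$, the vector $\operatorname{grad}_Mf(\hat z)$ is a constant plus $P_{T_M(\hat z)}a$. Therefore $\Pr(\mathcal B_{j,z})=O(\rho^m)$.

*Conclusion.* We obtain $\sum_{z\in Z_j}\Pr(\mathcal A_{j,z})=O(2^{-jm/4})$, which is summable in $j$. By the Borel–Cantelli lemma, almost surely only finitely many of the events occur. Step (I) completes the proof. $\square$

## 3.4 The generic alternative

**Theorem 3.4.** *Fix a closed semialgebraic set $C$ with a stratification, the parameters of Algorithm 1, a selection rule, and $x_0\in C$. Almost every $f\in C^2(E)$ admits no apocalypse and has the following property. If the run accumulates at a point $\bar x$ of a stratum $M$ of positive dimension, then either*

*(i) $x_k\in M$ for infinitely many $k$, or*

*(ii) the run jams at $\bar x$, and $\operatorname{grad}_Mf(\bar x)\ne0$.*

*Proof.* Take $f$ nondegenerate and outside the finitely many sets $\mathcal N_M$. Suppose that (i) fails. The run is then not eventually constant, so $s_k>0$ for all $k$. Thus $f(x_k)$ decreases strictly, and $x_k\ne\bar x$ for all $k$.

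Proposition 3.1(b) allows us to apply Lemma 3.2 to a tail of the run. This gives $x_k\to\bar x$, $\inf_ks_k>0$, and $\sum_k\alpha_k<\infty$. If $\operatorname{grad}_Mf(\bar x)$ were zero, (3.2) would hold on that tail, and hence for all $k$ with a larger constant. Then $f\in\mathcal N_M$, a contradiction. $\square$

In case (ii), (2.3) shows that $\bar x$ is not even Mordukhovich stationary.

**Remark.** The exceptional sets are jointly Borel in $(f,x_0)$, and the same $h$ works for every $x_0$. By Fubini's theorem, for any probability law on $C$, the conclusion holds for almost every $f$ and almost every $x_0$ drawn from that law. The same applies to Theorem 4.3 below.

# Chapter 4. Positive-semidefinite matrices of bounded rank

In this chapter, $E=S(n)$ and $C=S^+_{\le r}(n)$. We show that P²GD generically cannot lower the rank to that of the solution, which rules out alternative (i).

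## 4.1 Geometry and a lower bound on the rank

Let $X\in C$ have rank $q$, and let $[U\ U_\perp]$ be orthogonal with $\operatorname{im}U=\operatorname{im}X$. Blocks refer to this basis. We use the following facts [3, Sec. 6.3].

- The normal space to $S^+_q(n)$ at $X$ is $\{V\in S(n)\mid VX=0\}$.
- The cone $T_C(X)$ consists of the symmetric matrices whose $(2,2)$ block is positive semidefinite of rank at most $r-q$.
- A projection onto $C$ retains the positive eigenvalues, or the $r$ largest of them if there are more than $r$.

The sets $S^+_q(n)$, $0\le q\le r$, form a stratification. Indeed, let $\bar X$ belong to one of them, say $M$, and let $\Pi$ project onto $\operatorname{im}\bar X$. If $VX=0$, then $V\Pi=V(\bar X-X)\bar X^\dagger$. Since $P_{T_M(\bar X)}V=V\Pi+\Pi V(I-\Pi)$ has norm at most $2\|V\Pi\|$, inequality (2.2) follows.

The rank of the next iterate is governed by the off-diagonal block

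$$B_f(X):=U_\perp^\top\nabla f(X)\,U\in\mathbb R^{(n-q)\times q}.$$

**Lemma 4.1.** *Let $g\in P_{T_C(X)}(-\nabla f(X))$ and $\alpha>0$.*

*(a) The matrix $X+\alpha g$ has at least $\operatorname{rank}B_f(X)$ positive eigenvalues. Each of its projections onto $C$ therefore has at least that rank.*

*(b) If $q=r$ or $U_\perp^\top\nabla f(X)U_\perp\succeq0$, then $g=-\operatorname{grad}_{S^+_q(n)}f(X)$, and $X+\alpha g$ has at most $q$ positive eigenvalues.*

*Proof.* With $B:=B_f(X)$, the matrix $X+\alpha g$ has the block form

$$\begin{bmatrix}Z_{11}&-\alpha B^\top\\-\alpha B&Z_{22}\end{bmatrix},\qquad Z_{22}\succeq0.$$

Its quadratic form at $(\xi,-tB\xi)$ is at least $\xi^\top Z_{11}\xi+2t\alpha\|B\xi\|^2$. For large $t$, this is positive for all nonzero $\xi\in(\ker B)^\perp$. Together with $\operatorname{rank}B\le r$, this proves (a).

Under either hypothesis of (b), $Z_{22}=0$. The quadratic form then vanishes on a subspace of dimension $n-q$. $\square$

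**Lemma 4.2.** *Fix a selection rule and $X_0\in C$. For almost every $f$, the matrix $B_f(X_k)$ has full rank for every $k$.*

*Proof.* The exceptional set is Borel. Let $f=f_0+h$. Call $X_0$ and the trial points, in the order in which they are examined, the *evaluation points*. Let $\mathcal A'_{j,z}$ be the event that there is a first evaluation point $Y$ in $\mathbb B(z,2\rho_j)$, that $Y\in\mathbb B(z,\rho_j)$, and that $B_f(Y)$ is rank deficient.

Fix all coefficients except $w_{j,z}$. The algorithm sees no effect of $w_{j,z}$ before it evaluates $f$ in $\mathbb B(z,2\rho_j)$, so $Y$ does not depend on $w_{j,z}$. If $Y\in\mathbb B(z,\rho_j)$, then $B_f(Y)$ is a constant plus $\rho_j^{3/2}U_\perp^\top w_{j,z}U$, where $U,U_\perp$ are associated with $Y$. The linear map $w\mapsto U_\perp^\top wU$ is surjective, and rank-deficient matrices form a null set. Hence $\Pr(\mathcal A'_{j,z})=0$.

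Suppose that some $B_f(X_k)$ is rank deficient. Only finitely many evaluation points precede the first occurrence of $X_k$. For large $j$ and $z\in\Lambda_j$ within $\rho_j/2$ of $X_k$, none of them lies in $\mathbb B(z,2\rho_j)$, so $\mathcal A'_{j,z}$ occurs. A countable union of null events is null. $\square$

## 4.2 Generic failure

**Theorem 4.3.** *Let $1\le p<r<n-p$. Fix the parameters of Algorithm 1, a selection rule, and $X_0\in S^+_{\le r}(n)$. For almost every $f\in C^2(S(n))$, if some iterate has rank greater than $p$, then:*

*(a) all later iterates have rank greater than $p$;*

*(b) if the run accumulates at a matrix $\bar X$ of rank $p$, it jams at $\bar X$, and $\nabla f(\bar X)\bar X\ne0$.*

*In particular, such a run accumulates at no stationary point of rank $p$.*

*Proof.* Take $f$ as in Theorem 3.4 and Lemma 4.2. If $q:=\operatorname{rank}X_k>p$, then $n-q\ge n-r>p$. By Lemma 4.1(a),

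$$\operatorname{rank}X_{k+1}\ge\min(q,n-q)>p.$$

This proves (a). The stratum $S^+_p(n)$ has positive dimension and is visited only finitely often, so alternative (ii) of Theorem 3.4 gives (b). $\square$

Suppose that such an $f$ is strongly convex and that its minimizer on $S^+(n)$ has rank $p$. Then the values along such a run stay bounded away from the minimum, since otherwise the iterates would converge to the minimizer.

## 4.3 An open set of problems

To see that Theorem 4.3 concerns a non-negligible set of problems, let $A\in S(n)$ be invertible with exactly $p$ positive eigenvalues, where $1\le p<r$. Let $\Pi$ project onto the span of the corresponding eigenvectors, and set

$$f_A(X):=\tfrac12\|X-A\|^2,\qquad X^*:=A\Pi.$$

Let $\mu_+$ and $\mu_-$ be the smallest moduli of the positive and of the negative eigenvalues of $A$, and set $\mu:=\min(\mu_+,\mu_-)$.

**Lemma 4.4.** *(a) If $X\in C$ has rank greater than $p$ (respectively, less than $p$), some unit $T\in T_C(X)$ satisfies $\langle-\nabla f_A(X),T\rangle\ge\mu_-$ (respectively, $\ge\mu_+$).*

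*(b) The only stationary point of $f_A$ on $C$ is $X^*$, and $f_A(X)-f_A(X^*)\ge\frac12\|X-X^*\|^2$ on $S^+(n)$.*

*(c) For $X\succeq0$ close enough to $X^*$, every unit $w\in\ker X$ satisfies $w^\top\nabla f_A(X)w\ge\mu/2$.*

*Proof.* (a) If $\operatorname{rank}X>p$, take a unit $w\in\operatorname{im}X\cap\ker\Pi$ and $T=-ww^\top$. If $\operatorname{rank}X<p$, take a unit $w\in\ker X\cap\operatorname{im}\Pi$ and $T=ww^\top$.

(b) By (a) and (2.1), a stationary point $X$ has rank $p<r$. Stationarity then reads $(X-A)X=0$ and $X-A\succeq0$. These conditions characterize the projection $X^*$ of $A$ onto $S^+(n)$. The inequality follows from strong convexity.

(c) We have $\mu_+\|\Pi w\|\le\|X^*w\|\le\|X-X^*\|$. Hence $\Pi w$ is small, and $w^\top\nabla f_A(X)w=-w^\top Aw\ge\mu/2$. $\square$

**Corollary 4.5.** *In the setting of Theorem 4.3, let $\operatorname{rank}X_0>p$. There is an open neighborhood of $f_A$ in $C^2(S(n))$ in which almost every objective admits no apocalypse and makes the run jam.*

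*Proof.* Set $R:=\|X_0-A\|+1$. Consider the functions $f$ such that $|f-f_A|<1/4$ and $\|\nabla f-\nabla f_A\|<\mu/2$ on the closed ball of center $A$ and radius $R+2\bar\alpha(R+\mu)$.

If $\|X_k-A\|\le R$, this ball contains $X_{k+1}$, and descent gives $\|X_{k+1}-A\|^2\le\|X_0-A\|^2+1\le R^2$. So the run stays within distance $R$ of $A$. In that region, Lemma 4.4(a) gives $s(X;f,C)\ge\mu/2$ whenever $\operatorname{rank}X\ne p$.

For almost every such $f$, Theorem 4.3(a) gives $s_k\ge\mu/2$ for all $k$. By (2.5), the run converges and its steps are summable. If the limit has rank $p$, it is nonstationary by Theorem 4.3(b). Otherwise, its stationarity measure is at least $\mu/2$. $\square$

## 4.4 Sharpness of the rank condition

**Proposition 4.6.** *Let $1\le p<r\le n$ with $r\ge n-p$. Let $c<1/2$, and let the initial step size be a constant $\tau$. There are $X_0\in S^+_r(n)$ and a nonempty open set of objectives whose runs converge to a stationary point of rank $p$.*

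*Proof.* Take $A=\operatorname{diag}(I_p,-I_{n-p})$. Since $n-r\le\min(p,n-p)$, there is an orthogonal projector $Q$ of rank $n-r$ with $QAQ=0$. Let $X_0=t(I-Q)$, and consider first $f=f_A/\tau$. Then $X_0+\tau g_0=A-QAQ=A$, so the first trial point is $X^*$. The Armijo condition reads

$$\tfrac12\|X^*-A\|^2\le(\tfrac12-c)\|X_0-A\|^2.$$

Fix $t$ so large that it holds strictly.

Now let $f$ be $C^2$-close to $f_A/\tau$ on a large ball. The first trial point is still accepted. It has rank $p$ because $A$ is invertible, and it is close to $X^*$. By descent and Lemma 4.4(b), all later iterates stay close to $X^*$, and thus have rank at least $p$. Lemmas 4.4(c) and 4.1(b) show inductively that their rank equals $p$.

On a compact part of $S^+_p(n)$, trial points equal $X_k+\alpha g_k+O(\alpha^2s_k^2)$. The accepted steps are therefore bounded below, and $s_k\to0$. Every accumulation point $\bar X$ satisfies $\nabla f(\bar X)\bar X=0$ and, by Lemma 4.4(c), $\nabla f(\bar X)\succeq0$. Since $f$ is strongly convex on the ball, these conditions determine a single point, which is stationary. $\square$

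# Chapter 5. A fixed objective and a random initial point

A statement about almost every $C^2$ function says nothing about a given polynomial. This chapter shows that the failure does not come from the limited smoothness of (2.6). Throughout, $2\le r\le n/2$, the initial step size is a constant $\tau$, and null sets refer to the Riemannian volume on the connected analytic manifold $M_r:=S^+_r(n)$.

## 5.1 The rank is preserved

Define the open set

$$\mathcal R_f:=\{X\in M_r\mid\operatorname{rank}B_f(X)=r\}.$$

Let $F$ be the truncation to the $r$ largest eigenvalues. It is real analytic, with values in $M_r$, on the open subset of $S(n)$ where $\lambda_r>\max(\lambda_{r+1},0)$.

For $X\in\mathcal R_f$ and $\alpha\ge0$, the matrix $X-\alpha\operatorname{grad}_{M_r}f(X)$ has exactly $r$ positive eigenvalues, by Lemma 4.1. The trial point is therefore

$$\Phi_\alpha(X):=F\big(X-\alpha\operatorname{grad}_{M_r}f(X)\big).$$

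The map $\Phi_\alpha:\mathcal R_f\to M_r$ is $C^1$. Let $J(\alpha,X)$ be the Gram determinant of its differential. Call $\alpha$ *exceptional* if $J(\alpha,\cdot)$ vanishes on a set of positive measure.

**Lemma 5.1.** *There are at most countably many exceptional values. If $M_r\setminus\mathcal R_f$ is null and no $\tau\beta^i$ is exceptional, then, for almost every $X_0\in M_r$, all iterates lie in $\mathcal R_f$.*

*Proof.* For fixed $X$, the chain rule shows that $J(\cdot,X)$ is analytic on a neighborhood of $[0,\infty)$, and $J(0,X)=1$. It thus has finitely many zeros in each interval $[0,N]$.

Let $\nu$ be a probability measure equivalent to the volume. Suppose that infinitely many $\alpha\in[0,N]$ have zero sets of $\nu$-measure at least $1/N$. Then some $X$ belongs to infinitely many of these sets, a contradiction. This proves the first claim.

If $\alpha$ is not exceptional, $\Phi_\alpha$ is a local diffeomorphism outside a null set, so preimages of null sets are null. Hence the sets

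$$N_0:=M_r\setminus\mathcal R_f,\qquad N_{k+1}:=\bigcup_{i\ge0}\Phi_{\tau\beta^i}^{-1}(N_k)$$

are null. A run starting outside their union stays in $\mathcal R_f$. $\square$

**Corollary 5.2.** *Let $f_0\in C^2(S(n))$. For almost every $a\in S(n)$ and all $\tau$ outside a countable set, $f=f_0+\langle a,\cdot\rangle$ has the following property. For each stationary point $\bar X$ of rank $p\in\{1,\dots,r-1\}$, there are $\delta_0,K>0$ such that, for almost every $X_0\in M_r\cap\mathbb B(\bar X,\delta_0)$ with*

$$\|P_{T_{S^+_p(n)}(\bar X)}(X_0-\bar X)\|>K\|X_0-\bar X\|^2,$$

*the run does not accumulate at $\bar X$.*

*Proof.* For each $X\in M_r$, the matrix $B_f(X)=B_{f_0}(X)+U_\perp^\top aU$ has rank $r$ for almost every $a$. By Fubini's theorem, $M_r\setminus\mathcal R_f$ is null for almost every $a$. Combine Lemma 5.1, Proposition 3.1(b), and Lemma 3.2 with $k=0$. $\square$

## 5.2 The nearest positive-semidefinite matrix

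For the least-squares objective, the conclusion is global and requires no perturbation.

**Theorem 5.3.** *Let $1\le p<r\le n/2$. Let $A\in S(n)$ be invertible, with exactly $p$ positive eigenvalues and no eigenvalue of multiplicity greater than $n-r$. Let $\beta,c,\tau\in(0,1)$. For almost every $X_0\in S^+_r(n)$, the run of P²GD for $f_A$ on $S^+_{\le r}(n)$ jams, with $\operatorname{rank}X_k=r$ and $s_k\ge\mu_-$ for all $k$. The same holds for all $\tau\ge1$ outside a countable set.*

The smallest instances have $n=4$ and $r=2$, for example with $A=\operatorname{diag}(1,-1,-2,-3)$.

*Proof.* Write $\mathcal R:=\mathcal R_{f_A}$.

*Step (I): $M_r\setminus\mathcal R$ is null.* Since $B_{f_A}(X)=-U_\perp^\top AU$, a matrix $X\in M_r$ lies in $\mathcal R$ if and only if $[X\ \ AX]$ has rank $2r$.

Let $q_1,\dots,q_n$ be orthonormal eigenvectors of $A$, ordered by eigenvalue. For $i\le r$, the eigenvalues of $q_i$ and $q_{i+n-r}$ differ, and these $2r$ indices are distinct. The rank condition thus holds when $\operatorname{im}X$ is spanned by the vectors $q_i+q_{i+n-r}$. Some minor of order $2r$ is therefore a nonzero analytic function on $M_r$, and its zero set is null.

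*Step (II): no $\alpha\in(0,1)$ is exceptional.* The function $J(\alpha,\cdot)$ is analytic on $\mathcal R$. Each connected component of $\mathcal R$ is invariant under $X\mapsto tX$ for $t>0$. As $t\to\infty$,

$$t^{-1}\Phi_\alpha(tX)=F\Big((1-\alpha)X+\frac\alpha t\,P_{T_{M_r}(X)}A\Big)$$

tends to $(1-\alpha)X$, locally uniformly with first derivatives. So $J(\alpha,tX)\ne0$ for large $t$. Hence $J(\alpha,\cdot)$ vanishes identically on no component, and its zero set is null.

By Lemma 5.1, for the stated values of $\tau$ and almost every $X_0$, all iterates lie in $\mathcal R$. Fix such an $X_0$.

*Step (III): convergence.* Lemma 4.4(a) gives $s_k\ge\mu_-$. By (2.5), the steps are summable and the run converges to some $X_\infty$.

*Step (IV): $X_\infty\ne X^*$.* Set

$$\xi_k:=X_k\Pi-X^*=\nabla f_A(X_k)\Pi.$$

If $\xi_k=0$, then $\operatorname{im}X_k$ contains an eigenvector of $A$, so $B_{f_A}(X_k)$ has a nontrivial kernel. As $X_k\in\mathcal R$, we conclude that $\xi_k\ne0$ for all $k$.

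If $VX_k=0$, then $V\xi_k=-VX^*$, and therefore

$$\|V\Pi\|=\|V\xi_k(X^*)^\dagger\|\le\|V\|\,\|\xi_k\|/\mu_+.$$

In (2.4), we have $v_kX_k=0$ and $e_kX_{k+1}=0$ by (2.3). Descent gives $\|\nabla f_A(X_k)\|\le\|X_0-A\|$. Multiplying (2.4) on the right by $\Pi$ thus yields

$$\|\xi_{k+1}-\xi_k\|\le\kappa\alpha_k(\|\xi_k\|+\|\xi_{k+1}\|),\qquad\kappa:=1+\|X_0-A\|/\mu_+.$$

Choose $k_0$ such that $\kappa\alpha_k\le1/2$ for $k\ge k_0$. Since the steps are summable,

$$\|X_\infty\Pi-X^*\|\ge\|\xi_{k_0}\|\prod_{k\ge k_0}\frac{1-\kappa\alpha_k}{1+\kappa\alpha_k}>0.$$

Hence $X_\infty\ne X^*$, and $X_\infty$ is not stationary by Lemma 4.4(b). $\square$

## 5.3 Two implications

The failure survives the removal of the rank constraint.

**Corollary 5.4.** *Under the assumptions of Theorem 5.3, P²GD applied to $f_A$ on the convex cone $S^+(n)$ jams from almost every $X_0\in S^+_r(n)$ close enough to $X^*$.*

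*Proof.* By descent and Lemma 4.4(b), the iterates stay where Lemma 4.4(c) applies. By Lemma 4.1(b), at an iterate of rank $r$, the search direction and the trial points are the same on $S^+(n)$ as on $S^+_{\le r}(n)$. The two runs coincide, and $X^*$ is the only stationary point on either set. $\square$

The error can also be as large as the solution itself. Suppose that $\|X^*\|\le c\mu_-/4$, and consider a run as in Theorem 5.3. From (2.5) and $\langle A,X_\infty\rangle\le\|X^*\|\,\|X_\infty\|$, we obtain

$$\|X_\infty\|\le\|X_0\|+\frac{2}{c\mu_-}\Big(\tfrac12\|X_0\|^2+\|A\|\,\|X_0\|\Big)+\tfrac12\|X_\infty\|.$$

Thus $X_\infty=O(\|X_0\|)$, and the relative error $\|X_\infty-X^*\|/\|X^*\|$ tends to $1$ as such initial points tend to zero.

# Conclusion

Whether apocalypses are generic and whether P²GD needs correcting turn out to be different questions. Almost every linear perturbation of the objective removes all apocalypses. The same perturbation keeps the stationarity measure large at points that are close to a stratum but not on it, so the Armijo steps of a run approaching that stratum from outside are summable. For almost every $C^2$ objective, such a run misses the stationary points of any positive-dimensional stratum.

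On $S^+_{\le r}(n)$, with $1\le p<r<n-p$ and an initial rank above $p$, P²GD generically has no other way to approach a solution of rank $p$. On the problems of Theorem 5.3, it fails from almost every initial point of rank $r$, whereas P²GDR converges to the unique stationary point by [3, Thms. 5.5 and 6.1]. On this feasible set, a correction is needed even for generic data.

The results assume exact arithmetic, and they do not cover degenerate problems such as exact recovery, where the gradient vanishes at a rank-deficient solution. Two questions are left open. The proof of Proposition 3.3 uses perturbations with fewer than three derivatives, and it would be useful to know whether Theorem 4.3 holds for almost every linear perturbation of a fixed polynomial. It also remains to determine whether jamming can occur for a non-shy set of objectives on the full determinantal variety or on its symmetric counterpart.
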